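# Analysis of Symmetric Losses in Learning from Separable Positive and Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier can be trained from positive and unlabeled data with any loss satisfying $\ell(z)+\ell(-z)=1$. We ask whether the choice of this *symmetric loss* matters when the classes are separable with margin $\gamma$. For every S-shaped Lipschitz symmetric loss that decays at least polynomially, we determine up to constant factors the sample size at which norm-regularized risk minimization reaches error $\varepsilon$. The ramp loss needs $\gamma^{-2}\varepsilon^{-2}$ samples however the regularization is tuned, although $\gamma^{-2}\varepsilon^{-1}$ suffice for it with full supervision. The sigmoid loss needs $\gamma^{-2}\varepsilon^{-1}\ln^2(1/\varepsilon)$. The probit loss and the ramp loss with rounded corners need $\gamma^{-2}\varepsilon^{-1}\ln(1/\varepsilon)$, which no algorithm can improve. The upper bounds rest on a uniform deviation inequality for non-convex losses that loses no logarithmic factor.

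## 1 Introduction

Consider learning a binary classifier from a sample of positive points and a sample of unlabeled points (*PU classification*). Du Plessis, Niu and Sugiyama [1] cast this task as cost-sensitive classification. They found that the hinge loss produces a *superfluous penalty*, which can select a wrong boundary even for separable classes. The penalty vanishes from the expected risk if $\ell(z)+\ell(-z)=1$, so they recommended the ramp loss. They also gave error bounds whose order is within a factor $2\sqrt2$ of the supervised one.

Many losses have this symmetry, and the usual bounds assign all the Lipschitz ones an estimation error of order $n^{-1/2}$ [1, 2, 3]. On separable data, however, supervised learning has error of order $1/n$. Which symmetric losses keep this rate in PU classification? Our contributions are as follows.

- We show that the superfluous penalty returns in finite samples. The resulting lower bound holds along the entire regularization path. For the ramp loss, the error is of order $1/(\gamma\sqrt n)$, against $1/(\gamma^2n)$ with full supervision.
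- We prove a matching upper bound, which does not require the class prior. This gives the sample complexity of each loss as an explicit function of the points where it equals $\frac12,\frac14,\frac18,\dots$.
- We characterize the losses that are optimal among all PU algorithms. Neither the ramp loss of [1] nor the sigmoid loss of [3] is one of them. The non-negative correction of [3] does not help: with it, no loss in our family beats $n^{-1/2}$.

Fast PU rates are known for classes of finite VC dimension [4, 5, 6]. These results depend on the dimension and do not compare surrogate losses. The closest dimension-free result is the optimistic bound of Srebro, Sridharan and Tewari [7]. It applies to smooth losses, carries a factor $\ln^3n$, and can be used to obtain our upper bounds for smooth losses up to logarithms. The same paper shows that optimistic rates for the excess *surrogate* risk can fail without smoothness, whereas our lower bound concerns the misclassification rate on noiseless data. Margin bounds with sharp logarithms are known in the supervised case [8]. We know of no earlier lower bound that separates symmetric losses in PU classification.

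## 2 PU classification with a symmetric loss

In this section, we define the learning problem and the quantities that govern it.

**Separable PU problems:** Inputs lie in the unit ball of a separable Hilbert space, which covers bounded kernels. The class-conditional distributions are $P_1$ and $P_{-1}$, and $P_X=\pi P_1+(1-\pi)P_{-1}$. The problem is *$\gamma$-separable* if some unit vector $w^*$ satisfies $y\langle w^*,x\rangle\ge\gamma$ almost surely. The misclassification rate is $R(w)=\Pr(y\langle w,x\rangle\le0)$.

Given independent samples $x_1,\dots,x_n\sim P_1$ and $x'_1,\dots,x'_{n'}\sim P_X$, the method of [1] minimizes

$$\widehat J(w)=\frac{2\widehat\pi}{n}\sum_{i=1}^n\ell(\langle w,x_i\rangle)+\frac1{n'}\sum_{i=1}^{n'}\ell(-\langle w,x'_i\rangle)\quad\text{over }\|w\|\le B. \tag{1}$$

We allow any $\widehat\pi\in[\pi,1]$. This includes the true prior, and also $\widehat\pi=1$, which needs no knowledge of it.

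The *sample complexity* $n_\ell(\gamma,\varepsilon)$ is the least $n_0$ with the following property. Whenever $n=n'\ge n_0$, there is a radius $B$ such that any minimizer $\widehat w$ of (1) has $\mathbb E R(\widehat w)\le\varepsilon$ on every $\gamma$-separable problem.

**Admissible losses:** We call a non-increasing function $\ell:\mathbb R\to[0,1]$ *admissible* if

1. $\ell(z)+\ell(-z)=1$ for all $z$;
2. $\ell$ is convex on $[0,\infty)$ and $L$-Lipschitz for some $L\ge1$;
3. for some $\Lambda\ge2$, we have $\ell(\Lambda z)\le\frac12\ell(z)$ for all $z\ge1$.

The last condition asks for regular decay at a polynomial or faster rate. Throughout, $\ell$ is admissible. The positive constants $c$ and $C$, and those hidden in $\asymp$, depend only on $\ell$.

**Two sequences attached to a loss:** Define $0=z_1<z_2<\cdots$ by $\ell(z_k)=2^{-k}$. For $m\ge2$, let

$$H_m=\max_{1\le j<k\le m}h(j,k),\qquad h(j,k)=\frac{2^{-j}(k-j)}{(z_k-z_j)^2}. \tag{2}$$

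Thus $z_m$ is the score needed to bring the loss down to $2^{-m}$. As we will see, $H_m/n$ is the amount by which overfitting can reduce (1) per unit of squared norm, at loss levels above $2^{-m}$.

## 3 Return of the superfluous penalty

In this section, we show that symmetry does not protect the empirical minimizer.

**Illustration:** The following calculation is only for intuition. Suppose that each training point has a feature coordinate of its own. Optimizing that coordinate under a quadratic penalty replaces $\ell$ by its Moreau envelope $\ell_t(z)=\min_s\{\ell(z+s)+s^2/(2t)\}$, as is familiar in high-dimensional statistics [9]. The envelope is not symmetric. For the ramp loss and $t\le1$,

$$\ell_t(1)+\ell_t(-1)=1-t/8,\qquad \ell_t(z)+\ell_t(-z)=1\quad(z\ge2).$$

Positive points are therefore rewarded for having scores near the corner of the ramp. If every separating classifier gives many of them larger scores, it may pay to abandon a small negative class. Stronger regularization reduces this reward, but it also makes a separating classifier more expensive.

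**Lower bound:** The next theorem shows that no amount of regularization escapes both effects. All proofs are in Appendix A.

**Theorem 1.** *Let $m\ge27$ and $\gamma\le1/(24\Lambda)$. There are a $\gamma$-separable problem and a sample size*

$$n=n'\ge c\,2^mz_m^2H_m/\gamma^2$$

*for which the following holds with probability at least $0.7$. For every $\widehat\pi\in[\pi,1]$ and every $w$ with $R(w)<2^{-m}/(100L\Lambda)$, some $w'$ satisfies*

$$\|w'\|\le\|w\|\quad\text{and}\quad\widehat J(w')<\widehat J(w).$$

An accurate classifier therefore minimizes (1) for no radius $B$. Nor does it minimize $\widehat J$ plus any non-decreasing function of $\|w\|$. Even choosing the regularization on labeled test data cannot help.

The problem we construct has $\pi\ge0.99$. It thus belongs to the inlier-dominated regime, which [1] found to be insensitive to errors in the class prior.

## 4 Generalization error bounds

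In this section, we show that the same two sequences bound the error from above. The main step is a bound on an offset Rademacher average in the sense of [10].

**Theorem 2.** *Let $x_1,\dots,x_n$ be any points in the unit ball, and let $\sigma_1,\dots,\sigma_n$ be independent uniform signs. For all $m\ge2$ and $B>0$,*

$$\mathbb E\sup_{\|w\|\le B}\sum_{i=1}^n\Big(\sigma_i-\frac19\Big)\ell(\langle w,x_i\rangle)\le C(1+H_mB^2)+2n\,2^{-m}.$$

The proof cuts the loss into $m$ dyadic layers. Bounding each layer separately would cost $H_mB^2$ per layer. Instead, we approximate $w$ by a single random walk that serves the layers from coarse to fine. The information spent on each layer is charged to the decrease of the squared distance to $w$, so the costs telescope.

This combines ideas from perceptron-based covering bounds [11], PAC-Bayesian margin bounds [12] and PAC-Bayesian chaining [13]. The principle that all scales can share one Euclidean budget also underlies Talagrand's ellipsoid theorem [14].

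**Theorem 3.** *On every $\gamma$-separable problem, for all $\widehat\pi\in[\pi,1]$, $m\ge2$ and $B>0$, any minimizer $\widehat w$ of (1) satisfies*

$$\mathbb E R(\widehat w)\le C\left[\ell(\gamma B)+2^{-m}+(1+H_mB^2)\Big(\frac\pi n+\frac1{n'}\Big)\right].$$

Theorems 1 and 3 together give our main result.

**Theorem 4.** *For all sufficiently small $\gamma$ and $\varepsilon$, with thresholds depending only on $\ell$,*

$$n_\ell(\gamma,\varepsilon)\asymp\frac{z_m^2H_m}{\gamma^2\varepsilon},\qquad m=\lceil\log_2(1/\varepsilon)\rceil.$$

## 5 Comparison of loss functions

In this section, we evaluate the formula and compare it with the best that any algorithm can do.

**Table 1:** Sample complexity of PU classification, up to constant factors.

| Loss | $\ell(z)$ for $z\ge0$ | $z_m^2$ | $H_m$ | $\gamma^2n_\ell(\gamma,\varepsilon)$ |
|---|---|---|---|---|
| Ramp | $\frac12(1-z)_+$ | $1$ | $2^m$ | $\varepsilon^{-2}$ |
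| Power, $1<p<2$ | $\frac12(1-z)_+^p$ | $1$ | $2^{m(2/p-1)}$ | $\varepsilon^{-2/p}$ |
| Rounded ramp, $p\ge2$ | $\frac12(1-z)_+^p$ | $1$ | $m$ | $\varepsilon^{-1}\ln(1/\varepsilon)$ |
| Probit | $\Phi(-z)$ | $m$ | $1$ | $\varepsilon^{-1}\ln(1/\varepsilon)$ |
| Sigmoid | $1/(1+e^z)$ | $m^2$ | $1$ | $\varepsilon^{-1}\ln^2(1/\varepsilon)$ |
| Heavy tail, $r>0$ | $\frac12(1+z)^{-r}$ | $2^{2m/r}$ | $1$ | $\varepsilon^{-1-2/r}$ |

In the first three rows, $z_k=1-2^{-(k-1)/p}$, so $h(j,k)\asymp2^{j(2/p-1)}(k-j)$. For the probit loss, the Gaussian hazard rate is of order $1+z$. This gives $z_{k+1}-z_k\asymp k^{-1/2}$ and $h(j,k)\le C2^{-j}k/(k-j)\le C2^{-j}(j+1)$. In the last two rows, $z_k$ equals $\ln(2^k-1)$ and $2^{(k-1)/r}-1$, respectively. In both cases $z_k-z_j\ge c(k-j)$, so $H_m$ is bounded.

**Optimal losses:** A coupon-collector argument, similar to those used in supervised learning [15], gives a lower bound for every method.

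**Theorem 5.** *Let $\gamma\le1/5$ and $\varepsilon\le1/20$. Any algorithm with expected error at most $\varepsilon$ on all $\gamma$-separable problems needs $n\ge c_0\gamma^{-2}\varepsilon^{-1}\ln(1/\varepsilon)$ positive samples, where $c_0>0$ is an absolute constant. This holds even if $\pi$ and $P_X$ are known.*

Hence an admissible loss is optimal among all PU algorithms, up to a constant factor, **if and only if $z_m^2H_m=O(m)$**. The ramp loss fails this test because it reaches zero too abruptly. The sigmoid loss fails it because it approaches zero too slowly.

**Comparison with ordinary classification:** With full labels, the least-norm minimizer of the empirical ramp loss is the hard-margin support vector machine. Its expected error is at most $1/(\gamma^2(n+1))$ [16]. On separable data, losing the negative labels thus multiplies the sample size by order $\ln(1/\varepsilon)$ for the best losses, and by order $1/\varepsilon$ for the ramp loss. This does not contradict the factor $2\sqrt2$ of [1], which compares two bounds of order $n^{-1/2}$.

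## 6 Effect of the non-negative correction

Theorem 1 exploits overfitting to the unlabeled sample. The standard remedy [3] is to minimize

$$\widehat J_{\rm nn}(w)=\frac\pi n\sum_i\ell(\langle w,x_i\rangle)+\max\Big\{0,\ \frac1{n'}\sum_i\ell(-\langle w,x'_i\rangle)-\frac\pi n\sum_i\ell(-\langle w,x_i\rangle)\Big\}.$$

On separable data, this correction rules out fast rates altogether, already in two dimensions.

**Theorem 6.** *For each $n=n'$ there is a $1/(2\Lambda)$-separable problem in $\mathbb R^2$ with $\pi=1/2$ for which the following holds with probability at least $1/16$. For every $B>0$, every least-norm minimizer of $\widehat J_{\rm nn}$ over $\|w\|\le B$ has error at least $c/\sqrt n$.*

## 7 Conclusion

Symmetry removes the superfluous penalty from the expected PU risk. How much of it returns in finite samples depends on how the loss approaches zero. We quantified this dependence up to constants, and found that rounding the corners of the ramp loss takes its sample complexity from $\gamma^{-2}\varepsilon^{-2}$ to the optimal order.

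These are worst-case results about global minimizers. We have not addressed the cost of computing them, and our constants are not optimized.

# A Proofs

## A.1 Properties of admissible losses

**Lemma 7.**

(a) *For $z>0$, we have $\ell(z)-\ell(\Lambda z)\ge\frac14\ell(z)\min(1,z)$.*

(b) *For $m\ge2$, we have $H_m\le H_{m+1}\le2H_m$, $z_m\le z_{m+1}\le Cz_m$ and $z_m^2H_m\ge(m-1)/2$.*

(c) *For $m\ge27$, there are $1\le j<k\le m$ with $k-j\ge26$ and $h(j,k)\ge cH_m$.*

*Proof.* (a) For $z\ge1$, use the decay condition. For $z<1$, we have $\ell(\Lambda)\le\ell(1)/2\le\ell(z)/2$, so convexity gives

$$\ell(z)-\ell(\Lambda z)\ge\frac{(\Lambda-1)z}{\Lambda-z}\big(\ell(z)-\ell(\Lambda)\big)\ge\frac z2\cdot\frac{\ell(z)}2 .$$

(b) Let $d_k=z_{k+1}-z_k$. By convexity, the average slopes $2^{-k-1}/d_k$ are non-increasing, so $d_k\le2d_{k+1}$. Hence $h(m,m+1)\le2h(m-1,m)$. Also $h(j,m+1)\le2h(j,m)$ for $j<m$. This proves the first claim. The decay condition gives $z_{m+1}\le\Lambda\max(1,z_m)$, and $z_m\ge z_2>0$, which proves the second. The third is $H_m\ge h(1,m)$.

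(c) Take a maximizing pair $(j,k)$, and suppose that $k-j<26$. If $k\ge27$, then $z_k-z_{k-26}\le2^{26}d_{k-1}\le2^{26}(z_k-z_j)$, so $h(k-26,k)\ge4^{-26}H_m$. If $k\le26$, then $H_m=H_{26}$ is a constant, and the pair $(1,27)$ works. ∎

## A.2 Proof of Theorem 1

**Parameters:** Take $(j,k)$ from Lemma 7(c). Put $\delta=2^{-m}$, $u=2^{-j}$, $v=2^{-k}$ and $\tau=6\Lambda\gamma\le1/4$. Define the integers

$$\mu=\Big\lfloor\frac{k-j}4\Big\rfloor,\qquad K=\Big\lfloor\frac{z_m^2}{\tau^2(z_k-z_j)^2}\Big\rfloor\ge16,\qquad M=8\cdot4^\mu K,\qquad n=\frac{K\mu u}\delta .$$

Then $n\ge2^mz_m^2h(j,k)/(16\tau^2)$, as required.

**The problem:** Let $e,f,e_1,\dots,e_M$ be orthonormal. The distribution $P_X$ consists of

- a negative *outlier* $e-(\tau/\Lambda)f$, of mass $\nu=\delta/(100L\Lambda)$;
- $M$ positive *atoms* $e+\tau f+e_i$, each of mass $\mu/n$;
- a positive *anchor* $e$, carrying the remaining mass.

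The atoms have total mass $8\cdot4^\mu2^{j-k}\delta/v\le2^{-10}\delta/v\le2^{-10}$. Hence the anchor has mass at least $1/2$, and $\pi=1-\nu\ge0.99$.

All points have norm at most $2$. The vector $e+(2\Lambda/\tau)f$ has norm at most $1/(2\gamma)$, and its scores on the three types of points are $-1$, $1+2\Lambda$ and $1$. Halving all points therefore gives a $\gamma$-separable problem. The conclusion of the theorem is invariant under this scaling, so we work with the unscaled points.

**A good event:** Let $p_i$ and $q_i$ count the occurrences of atom $i$ in the positive and unlabeled samples. Call the atom *exposed* if $p_i=0$ and $q_i\ge\mu$.

A binomial variable with integer mean has that mean as its median [17], so $\Pr(q_i\ge\mu)\ge1/2$. Since $\mu/n\le2^{-10}$ and $\pi\ge0.99$,

$$\Pr(p_i=0)=\big(1-\mu/(\pi n)\big)^n\ge4^{-\mu}.$$

The expected number of exposed atoms is thus at least $4K$. Multinomial counts are negatively associated [18], and the two samples are independent. The exposure indicators therefore have non-positive covariances, and the variance of their sum is at most its mean.

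By Chebyshev's and Markov's inequalities, each of the following fails with probability at most $0.1$:

1. at least $2K$ atoms are exposed;
2. the fraction $\alpha_-$ of outliers in the unlabeled sample is at most $\delta/(10L\Lambda)$;
3. $\sum_ip_i/n\le\delta/(100v)$.

Assume that all three hold.

**The objective:** Parametrize $w$ by the anchor score $a=\langle w,e\rangle$, the baseline $b=\langle w,e+\tau f\rangle$ and the atom scores $g_i=b+\langle w,e_i\rangle$. The outlier has score $o=a-(b-a)/\Lambda$, and

$$\|w\|^2=a^2+\frac{(b-a)^2}{\tau^2}+\sum_i(g_i-b)^2. \tag{3}$$

By the symmetry of $\ell$,

$$\widehat J(w)=\text{const}+\alpha_+\ell(a)+\alpha_-\ell(-o)+\sum_i\alpha_i\ell(g_i),\qquad\alpha_i=\frac{2\widehat\pi p_i-q_i}n,$$

where $\alpha_+$ is defined like $\alpha_i$ from the counts of the anchor. Property 3 gives $\alpha_+\ge2(0.99)^2-1>1/2$.

Suppose that $R(w)<\nu$. Then the anchor and the outlier are classified correctly, so

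$$a>0,\qquad b-a>\Lambda a. \tag{4}$$

Any $K$ atoms have total mass $\delta/u>\nu$, so fewer than $K$ atoms are misclassified. We may therefore *select* $K$ exposed atoms with $g_i>0$.

**Case $a<z_m$:** Replace $a$ by $\Lambda a$, keeping $b$ and all $g_i$. By (4),

$$(b-a)^2-(b-\Lambda a)^2=(\Lambda-1)a\,(2b-a-\Lambda a)\ge(\Lambda^2-1)a^2,$$

so (3) does not increase. The outlier score changes by at most $\Lambda a$. By Lemma 7(a) and $\ell(a)\ge\delta$, the change in $\widehat J$ is at most

$$-\frac\delta8\min(1,a)+\alpha_-\min(1,L\Lambda a)\le\Big(\frac1{10}-\frac18\Big)\delta\min(1,a)<0 .$$

**Case $a\ge z_m$:** Keep $a$, and lower the baseline to $b'=z_k\in[0,a]$. By (4), the second term of (3) decreases by at least $(\Lambda^2-1)a^2/\tau^2\ge z_m^2/\tau^2$. Choose new atom scores as follows.

- If $\alpha_i\ge0$, put $g'_i=z_k$. The atom's term in (3) becomes zero. Its term in $\widehat J$ increases by at most $2vp_i/n$.
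- If $\alpha_i<0$ and $i$ is not selected, put $g'_i=\min(g_i,z_k)$. Since $z_k\le b$, neither term increases.
- If $i$ is selected and $g_i>a$, put $g'_i=z_j$. Its term in (3) becomes $(z_k-z_j)^2$, and $\ell(g'_i)-\ell(g_i)\ge u-\delta\ge u/2$.
- If $i$ is selected and $0<g_i\le a$, put $g'_i=-a$. Its term in (3) does not increase, because $|g'_i-b'|\le2a\le b-g_i$. Moreover, $\ell(g'_i)-\ell(g_i)\ge\frac12-\delta\ge u/2$.

Since $K(z_k-z_j)^2\le z_m^2/\tau^2$, the norm does not increase. Selected atoms have $\alpha_i\le-\mu/n$, so the change in $\widehat J$ is at most

$$\alpha_-+2v\sum_i\frac{p_i}n-\frac{K\mu u}{2n}\le\frac\delta{20}+\frac\delta{50}-\frac\delta2<0.\qquad∎$$

## A.3 Proof of Theorem 2

We may work in the finite-dimensional span $E$ of the points. We first treat a single layer.

**Lemma 8.** *For each $\theta\in(0,1)$ there is a number $A=A(\theta)$ with the following property. Let $\phi:\mathbb R\to[0,1]$ be $(1/s)$-Lipschitz and vanish on $[t,\infty)$. Put*

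$$\Omega(w)=\sum_i\exp\Big(-\frac{(\langle w,x_i\rangle-t)_+^2}{2s^2}\Big),$$

$$G_w=\Big\{b\in E:\ \sum_i\big|\phi(\langle b,x_i\rangle)-\phi(\langle w,x_i\rangle)\big|\le3\theta\,\Omega(w)\Big\}.$$

*There is a Markov kernel $\Pi$ on $E$, not depending on $w$, such that for every $w$ some Markov kernel $\rho_w$ satisfies, for all $b\in E$, both $\rho_w(b,G_w)=1$ and*

$$\mathrm{KL}\big(\rho_w(b,\cdot)\,\|\,\Pi(b,\cdot)\big)\le\ln2+\frac A{s^2}\Big(\|w-b\|^2-\int\|w-b'\|^2\rho_w(b,\mathrm db')\Big).$$

*Proof.* By rescaling, assume $s=1$. For a standard Gaussian $\xi$,

$$\mathbb E\,e^{A(2\xi d-\xi^2)}=(1+2A)^{-1/2}\exp\Big(\frac{2A^2d^2}{1+2A}\Big).$$

Fix $A$ so large that this is at least $(8/\theta)e^{d^2}$ whenever $|d|\ge\theta$.

Define a kernel $T$ as follows. From the point $b$, put

$$\beta_i=\langle b,x_i\rangle-t,\qquad\lambda_i=e^{-(\beta_i)_+^2},\qquad Z=\sum_i\lambda_i .$$

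Draw $i$ with probability $\lambda_i/Z$, and move to $b+\xi x_i$. Let $\Pi=\sum_{r\ge0}2^{-r-1}T^r$.

Fix $w$, and let $V(b)=e^{-A\|w-b\|^2}$. We claim that

$$TV(b)\ge2V(b)\quad\text{for all }b\notin G_w. \tag{5}$$

To prove this, write $g_i=\langle w,x_i\rangle-t$ and $d_i=g_i-\beta_i$. Let $F=\{i:|d_i|>\theta\}$ and $S=\sum_{i\in F}\lambda_ie^{d_i^2}$.

Consider the sum defining $G_w$. Its $i$-th term is at most $1$, and it vanishes unless $\min(g_i,\beta_i)<0$. For $i\notin F$, the term is at most $\theta$ and vanishes unless $g_i\le1$, so it is at most $2\theta e^{-(g_i)_+^2/2}$. These indices contribute at most $2\theta\Omega(w)$ in total.

Since $b\notin G_w$, more than $\theta\Omega(w)$ indices $i\in F$ must have $\min(g_i,\beta_i)<0$. Each of them satisfies $(\beta_i)_+\le|d_i|$, so $\lambda_ie^{d_i^2}\ge1$. Hence $S\ge\theta\Omega(w)$.

For $i\notin F$, we also have $(g_i)_+^2/2\le(\beta_i)_+^2+1$. Consequently

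$$Z\le3\Omega(w)+S\le4S/\theta .$$

Finally, $\|x_i\|\le1$ gives $\|w-b\|^2-\|w-b-\xi x_i\|^2\ge2\xi d_i-\xi^2$. By the choice of $A$, we obtain $TV(b)/V(b)\ge(8/\theta)S/Z\ge2$. This proves (5).

It follows that $V\le\mathbf 1_{G_w}V+\frac12TV$ everywhere. Iterating and using $0\le V\le1$ yields $V\le2\Pi(\mathbf 1_{G_w}V)$. Now define

$$\rho_w(b,\mathrm db')=\frac{\mathbf 1_{G_w}(b')V(b')}{\Pi(\mathbf 1_{G_w}V)(b)}\,\Pi(b,\mathrm db').$$

Its density with respect to $\Pi(b,\cdot)$ is at most $2V(b')/V(b)$. Integrating the logarithm of this bound against $\rho_w(b,\cdot)$ proves the lemma. ∎

**Layers:** Let $\delta=2^{-m}$. Put $\overline H=2H_m+4L^2$, which is at most $CH_m$ because $H_m\ge H_2>0$. For $1\le k\le m$, set

$$\phi_k=\min\{1,(2^k\ell-1)_+\},\qquad s_k^2=2^{-k}/\overline H .$$

Then $\sum_k2^{-k}\phi_k=(\ell-\delta)_+$, and $\phi_k$ vanishes on $[z_k,\infty)$.

Each $\phi_k$ is $(1/s_k)$-Lipschitz. For $k\le2$, its squared Lipschitz constant is at most $4^kL^2\le2^k\overline H$. For $k\ge3$, it varies only on $[z_{k-1},z_k]$. There, by convexity, the absolute slope of $\ell$ is at most its average over $[z_{k-2},z_{k-1}]$. The squared Lipschitz constant is therefore at most

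$$\frac4{(z_{k-1}-z_{k-2})^2}=2^kh(k-2,k-1)\le2^k\overline H .$$

Next, we show that for every $z$,

$$\sum_{k=1}^m2^{-k}\exp\Big(-\frac{(z-z_k)_+^2}{2s_k^2}\Big)\le10\ell(z)+5\delta. \tag{6}$$

This is clear for $z<0$, where $\ell(z)\ge1/2$. Otherwise, let $l\le m$ be the largest index with $z_l\le z$. For $k<l$, definition (2) gives $(z_l-z_k)^2/(2s_k^2)\ge l-k$. The left side of (6) is thus at most

$$\sum_{k<l}2^{-k}e^{-(l-k)}+2\cdot2^{-l}\le5\cdot2^{-l}.$$

Either $l=m$ or $\ell(z)\ge2^{-l-1}$, and (6) follows.

**Chaining:** Put $\eta=1/18$ and $\theta=\eta/60$. Apply Lemma 8 to each $\phi_k$, obtaining $\Pi_k$, $\rho_{w,k}$ and $\Omega_k$. Starting from $b_0=0$, generate $b_1,\dots,b_m$ either with the kernels $\Pi_k$ (the *prior chain*) or with the kernels $\rho_{w,k}$ (the *$w$-chain*).

Under the $w$-chain, let $D_k=\mathbb E\|w-b_k\|^2$, and let $\kappa_k$ be the expected KL divergence between the two $k$-th transitions. Lemma 8 shows inductively that $D_k$ is finite, and that

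$$0\le\kappa_k\le\ln2+2^kA\overline H(D_{k-1}-D_k).$$

By the chain rule, the divergence between the two laws of $(b_1,\dots,b_k)$ is $I_k=\sum_{j\le k}\kappa_j$. Since $D_0=\|w\|^2$, telescoping gives

$$\sum_k2^{-k}I_k\le2\sum_j2^{-j}\kappa_j\le2+2A\overline H\|w\|^2. \tag{7}$$

Let $X_k(b)=2\eta\sum_i(\sigma_i-\eta)\phi_k(\langle b,x_i\rangle)$. From $\cosh x\le e^{x^2/2}$ and $\phi_k^2\le\phi_k$, we get $\mathbb E_\sigma e^{X_k(b)}\le1$ for each $b$. The variable $Y_k=\ln\mathbb E_{\rm prior}\,e^{X_k(b_k)}$ does not depend on $w$, and Jensen's inequality gives $\mathbb E_\sigma Y_k\le0$.

By the Donsker–Varadhan inequality, the mean of $X_k(b_k)$ under the $w$-chain is at most $I_k+Y_k$. Under that chain, $b_k$ lies in the set $G_w$ of layer $k$. Hence, for all $w$ and all signs,

$$\sum_i(\sigma_i-\eta)\phi_k(\langle w,x_i\rangle)\le\frac{I_k+Y_k}{2\eta}+6\theta\,\Omega_k(w).$$

Multiply by $2^{-k}$, sum over $k$, and apply (6) and (7). Writing $\ell_i=\ell(\langle w,x_i\rangle)$ and using $0\le\ell_i-(\ell_i-\delta)_+\le\delta$, we obtain

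$$\sum_i(\sigma_i-\eta)\ell_i\le18\big(1+A\overline H\|w\|^2\big)+9\sum_k2^{-k}Y_k+\eta\sum_i\ell_i+2n\delta .$$

Move $\eta\sum_i\ell_i$ to the left, take the supremum over $w$, and average over the signs. ∎

## A.4 Proof of Theorem 3

Let $P_N$ and $P'_N$ be independent empirical measures of $N$ draws from a distribution $P$. For any function $f$,

$$P_Nf-\tfrac54P'_Nf=\tfrac98(P_N-P'_N)f-\tfrac18(P_N+P'_N)f,$$

$$\tfrac34P'_Nf-P_Nf=\tfrac78(P'_N-P_N)f-\tfrac18(P_N+P'_N)f.$$

For a class of non-negative functions, Jensen's inequality and symmetrization therefore give

$$\mathbb E\sup_f\big(P_Nf-\tfrac54Pf\big)\le\tfrac94\mathcal R_N,\qquad\mathbb E\sup_f\big(\tfrac34Pf-P_Nf\big)\le\tfrac74\mathcal R_N, \tag{8}$$

where $\mathcal R_N=\mathbb E\sup_f\frac1N\sum_i(\sigma_i-\frac19)f_i$ and $f_i$ is the value of $f$ on the $i$-th draw.

Let $y'_i$ be the hidden labels of the unlabeled points. Define

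$$\widehat P(w)=\frac1n\sum_i\ell(\langle w,x_i\rangle),\qquad\widehat U_\pm(w)=\frac1{n'}\sum_{i:\,y'_i=\pm1}\ell(\pm\langle w,x'_i\rangle),$$

and let $J_\pm(w)=\mathbb E\widehat U_\pm(w)$. Then $\pi\mathbb E\widehat P=J_+$ and $R\le2(J_++J_-)$. By the symmetry of $\ell$, the objective $\widehat J$ differs by a term independent of $w$ from

$$\widetilde J=2\widehat\pi\widehat P-\widehat U_++\widehat U_- .$$

Let $Z_1,Z_2,Z_3$ be the suprema over $\|w\|\le B$ of $\frac34\mathbb E\widehat P-\widehat P$, of $\widehat U_+-\frac54J_+$ and of $\frac34J_--\widehat U_-$, respectively. Since $\widehat\pi\ge\pi$, on this ball

$$\widetilde J\ge\tfrac14J_++\tfrac34J_--2\pi Z_1-Z_2-Z_3 .$$

On the other hand, separability gives $\widetilde J(\widehat w)\le\widetilde J(Bw^*)\le3\ell(\gamma B)$. Hence

$$R(\widehat w)\le8\big(3\ell(\gamma B)+2\pi Z_1+Z_2+Z_3\big).$$

Bound the three expectations by (8). Then apply Theorem 2 conditionally on the sample: to the points $x_i$, to the points $x'_i$ with $y'_i=1$, and to the points $-x'_i$ with $y'_i=-1$, respectively. ∎

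## A.5 Proof of Theorem 4

Let $m_0$ be a sufficiently large constant. By Lemma 7(b), replacing $m$ by $m\pm m_0$ changes $z_m^2H_m$ by at most a constant factor, and $z_m^2H_m\ge1/2$.

Apply Theorem 3 with $m+m_0$ in place of $m$ and with $B=z_{m+m_0}/\gamma$. The expected error is at most $\varepsilon/2+Cz_m^2H_m/(\gamma^2n)$, which gives the upper bound.

Apply Theorem 1 with $m-m_0$ in place of $m$. At some sample size $n\ge cz_m^2H_m/(\gamma^2\varepsilon)$, every radius gives expected error at least $0.7\cdot2^{m_0-m}/(100L\Lambda)>\varepsilon$. This gives the lower bound. ∎

## A.6 Proof of Theorem 5

Let $k=\lfloor1/(10\gamma^2)\rfloor$ and $q=\lfloor1/(4\varepsilon)\rfloor$. Let $P_X$ be uniform on $kq$ points $(e_0+e_i)/\sqrt2$, where $e_0,e_1,\dots$ are orthonormal. Divide the points into $k$ blocks of size $q$. Independently in each block, make one uniformly chosen point negative and the others positive.

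The vector $e_0-2\sum_{i\text{ negative}}e_i$ separates the classes with margin $(2+8k)^{-1/2}\ge\gamma$. Neither $P_X$ nor $\pi$ depends on which points are negative.

Given the positive sample, the negative point of a block is uniform among its unseen points. If there are $r\ge2$ of them, each is misclassified with conditional probability at least $1/r$. Any algorithm then misclassifies at least one point of the block in conditional expectation.

Let $X$ be the number of unseen positive points in a given block. If $n\le k(q-1)\log_4(q-1)$, then

$$\mathbb EX=(q-1)\Big(1-\frac1{k(q-1)}\Big)^n\ge1 .$$

The indicators counted by $X$ have non-positive covariances, so $\Pr(X\ge1)\ge(\mathbb EX)^2/\mathbb EX^2\ge1/2$. The expected error, averaged over the choice of negative points, is therefore at least $1/(2q)\ge2\varepsilon$. ∎

## A.7 Proof of Theorem 6

Let $x_+$ and $x_-$ be unit vectors at an acute angle whose sine is $1/\Lambda$. The positive class is the point $x_+$, of mass $1/2$. The negative class consists of $x_-$, of mass $\nu=1/(10^4L\Lambda\sqrt n)$, and $-x_+$, of mass $1/2-\nu$. These classes are separated with margin equal to the sine of half the angle, which is at least $1/(2\Lambda)$.

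Let $\frac12-D$, $\alpha$ and $\beta$ be the frequencies of $x_+$, $x_-$ and $-x_+$ in the unlabeled sample. With $a=\langle w,x_+\rangle$,

$$\widehat J_{\rm nn}(w)=\tfrac12\ell(a)+\max\big\{0,\ -D+(D+\beta)\ell(a)+\alpha\,\ell(-\langle w,x_-\rangle)\big\}.$$

The variable $2nD$ is a sum of $n$ independent uniform signs. By the Paley–Zygmund inequality and symmetry, $D\ge1/(4\sqrt n)$ with probability at least $3/32$. By Markov's inequality, $\alpha\le32\nu$ except with probability $1/32$. Assume that both events hold, so that $\alpha<D/(64L\Lambda)$.

**Case $\ell(B)\le D/4$:** The maximum vanishes whenever $\ell(a)=\ell(B)$. The minimizers are thus exactly the feasible $w$ with $\ell(a)=\ell(B)$. The one of least norm is a positive multiple of $x_+$, and it misclassifies $x_-$.

**Case $\ell(B)>D/4$:** A feasible $w$ that classifies $x_-$ correctly has $a\le B/\Lambda$. Lemma 7(a) then gives $\ell(a)-\ell(B)\ge D\min(1,B)/(16\Lambda)$. Consequently

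$$\widehat J_{\rm nn}(Bx_+)-\widehat J_{\rm nn}(w)\le-\frac{D\min(1,B)}{32\Lambda}+\alpha\min(1,2LB)<0 .$$

Every minimizer therefore misclassifies $x_-$.

In both cases the error is at least $\nu$. ∎
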